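# Bellman–Whitney Envelopes as Fixed Points: A Short Proof of Sharp Partial Identification under Support Holes

Claude

*Autonomous unpublished manuscript*

## Abstract

Saravanan and Salla (2026) showed that, under a Lipschitz closure condition, a backward recursion computes the exact identified interval for the value of a policy that leaves the behavior support. We give a short, self-contained proof of their theorem under the same assumptions. It rests on one equivalence: a Lipschitz sequence $Q$ satisfies the Bellman equations on the support exactly when $T_0Q\le Q\le T_1Q$, where $T_0$ and $T_1$ are the lower and upper envelope updates. One direction, iterated, gives the bounds. The other shows that the fixed point of every mixture of the two updates is compatible, which gives sharpness. The proof invokes no extension theorem and does not use convexity of the compatible class. It therefore also gives the sharp interval for optimal values, which the original argument does not reach.

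## 1. Introduction and Positioning

Logged data determine Bellman backups only where the behavior policy goes. If a target policy goes elsewhere, many $Q$-functions fit the same data, and the task is to find the set of values they assign to that policy. Saravanan and Salla (2026, Theorem 3.2) solve this problem for Lipschitz $Q$-functions over a finite horizon. They construct a lower and an upper envelope and prove that both are compatible with the data, that they enclose every compatible sequence, and that every intermediate value occurs.

This paper obtains all three conclusions from the equivalence

$$
Q\text{ is compatible}\quad\Longleftrightarrow\quad T_0Q\le Q\le T_1Q ,
$$

where $T_0$ and $T_1$ apply the lower and upper envelope updates to all stages at once.

**Contributions.** First, we prove the sharp interval theorem in full, directly from the definitions and without auxiliary lemmas. Second, we observe that the same proof covers control, where it determines the identified set of the optimal value.

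**Positioning relative to prior work.** The theorem and the model are due to Saravanan and Salla (2026), and theirs is the only earlier proof we know. The envelope formulas come from McShane (1934) and Whitney (1934). Khan et al. (2024) treat the one-step problem.

The closest method is the Lipschitz value iteration of Tang et al. (2020), for discounted deterministic systems and finite data. They use the same envelope updates and obtain bounds by monotone iteration, a classical device in dynamic programming (Blackwell, 1965; Denardo, 1967). The bounding half of our proof is that argument. Their convergence theorem concerns programs with Bellman inequalities, whereas sharpness here requires Bellman equalities.

Mixing a worst case with a best case is the Hurwicz, or $\alpha$-maximin, criterion; see Saghafian (2024) for a sequential version. Filling an identified interval by continuity is also standard; see Alif et al. (2026) for an instance with unsupported actions. What we add is the use of the two-sided inequality as an exact description of the compatible class, so that feasibility follows from being a fixed point.

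**Why this proof is structurally simpler.** The original proof first develops Lipschitz envelopes on each side (its Lemmas B.2–B.3 and Corollary B.4). It then introduces classes of compatible tails and gives three separate arguments: convexity (Lemma D.4), an induction for feasibility (Lemma D.5), and an induction for domination (Lemma D.6).

Here the extremality and interpolation lemmas, the tail classes, the feasibility induction and the convexity lemma are not needed. Domination is one chain of inequalities. Feasibility of both endpoints and of the intermediate sequences is one inequality. The only added step is continuity in the mixing weight. We retain the two elementary computations behind McShane's formula, namely the triangle inequality and the preservation of Lipschitz bounds under suprema and infima.

**Organization.** Section 2 fixes the model. Section 3 states and proves the theorem. Section 4 treats duality and control. Appendix A comments on a measure-theoretic convention.

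## 2. Setup and Bellman–Lipschitz Compatibility

We use the model of Saravanan and Salla (2026). Fix a horizon $H$, a nonempty finite action set $\mathcal A$, and radii $L_1,\dots,L_H\ge0$. For $h\in[H]=\{1,\dots,H\}$, the state space $(\mathcal S_h,d_h^{\mathrm S})$ is a nonempty compact metric space, and $\mathcal X_h=\mathcal S_h\times\mathcal A$ carries the metric

$$
d_h\big((s,a),(s',a')\big)=d^{\mathrm S}_h(s,s')+\mathbb I\{a\ne a'\}.
$$

Let $C_h\subseteq\mathcal X_h$ be the nonempty support of the law of $X_h=(S_h,A_h)$ under the behavior policy. Fix an initial state $s_1$ and a Borel target policy $\pi$.

**Assumption 2.1 (Bounded rewards).** Each reward satisfies $|R_h|\le R_{\max}<\infty$ almost surely.

The supported Bellman operator and the policy average are

$$
(B_hv)(c)=\mathbb E[R_h+v(S_{h+1})\mid X_h=c]\quad(c\in C_h),
\qquad
(\mathsf A_hq)(s)=\sum_{a\in\mathcal A}\pi_h(a\mid s)\,q(s,a).
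$$

Conditional expectations are taken under a fixed regular conditional distribution that respects the reward bound. Both operators send bounded Borel functions to bounded Borel functions. Since both are averages, each has the following property of a map $F$:

$$
f\le f'+\varepsilon\ \Longrightarrow\ Ff\le Ff'+\varepsilon
\qquad\text{for every constant }\varepsilon\ge0. \tag{2.1}
$$

A map with this property is monotone (take $\varepsilon=0$) and continuous in the supremum norm (take $\varepsilon=\|f-f'\|_\infty$).

Let $\mathcal L$ be the set of sequences $Q=(Q_1,\dots,Q_H)$ in which each $Q_h:\mathcal X_h\to\mathbb R$ is $L_h$-Lipschitz, and hence bounded and Borel. Inequalities and norms on $\mathcal L$ range over all stages and all points. For $Q\in\mathcal L$, put

$$
V^Q_h=\mathsf A_hQ_h,\qquad V^Q_{H+1}=0,\qquad g^Q_h=B_hV^Q_{h+1}.
$$

**Definition 2.2 (Compatible sequence).** A sequence $Q\in\mathcal L$ is *compatible*, written $Q\in\mathfrak C$, if $Q_h=g^Q_h$ on $C_h$ for every $h\in[H]$. The identified set is

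$$
\mathcal I^\pi=\{V_1^Q(s_1):Q\in\mathfrak C\}.
$$

The original definition lists the pairs $(Q_h,V_h)$. It describes the same class, because $Q$ determines $V$.

## 3. Sharp Partial Identification via a Fixed-Point Inequality

**Assumption 3.1 (Rectangular Bellman–Lipschitz closure).** For all $Q\in\mathcal L$ and $h\in[H]$, the function $g_h^Q$ is $L_h$-Lipschitz on $C_h$.

This is the original Assumption 3.1, since $Q_{h+1}$ ranges over all $L_{h+1}$-Lipschitz functions.

For $Q\in\mathcal L$ and $x\in\mathcal X_h$, define the lower and upper updates

$$
\begin{aligned}
(T_0Q)_h(x)&=\sup_{c\in C_h}\big\{g_h^Q(c)-L_hd_h(x,c)\big\},\\
(T_1Q)_h(x)&=\inf_{c\in C_h}\big\{g_h^Q(c)+L_hd_h(x,c)\big\}.
\end{aligned}
\tag{3.1}
$$

Stage $h<H$ of either update depends only on $Q_{h+1}$, and stage $H$ does not depend on $Q$. The Bellman–Whitney envelopes are defined by the backward recursion

$$
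\underline Q_h=(T_0\underline Q)_h,\qquad \overline Q_h=(T_1\overline Q)_h,\qquad h=H,\dots,1, \tag{3.2}
$$

with $\underline V_h=\mathsf A_h\underline Q_h$ and $\overline V_h=\mathsf A_h\overline Q_h$.

**Theorem 3.2 (Sharp Bellman–Whitney interval; Saravanan and Salla, 2026).** *Under Assumptions 2.1 and 3.1:*

1. *both $\underline Q$ and $\overline Q$ are compatible;*
2. *every compatible $Q$ satisfies $\underline Q_h\le Q_h\le\overline Q_h$ on $\mathcal X_h$ and $\underline V_h\le V_h^Q\le\overline V_h$ on $\mathcal S_h$, for all $h\in[H]$;*
3. *$\mathcal I^\pi=[\underline V_1(s_1),\overline V_1(s_1)]$, and the two envelopes attain the endpoints.*

*Proof.* For $\lambda\in[0,1]$, let $T_\lambda=(1-\lambda)T_0+\lambda T_1$. Suprema, infima and weighted averages of uniformly bounded $L_h$-Lipschitz functions are $L_h$-Lipschitz, so $T_\lambda$ maps $\mathcal L$ into itself. It inherits (2.1) from $\mathsf A_h$ and $B_h$. Each application of $T_\lambda$ makes one more stage independent of the input, so

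$$
Q^\lambda:=T_\lambda^HQ
$$

is the same for all $Q\in\mathcal L$. Hence $T_\lambda Q^\lambda=T_\lambda^H(T_\lambda Q)=Q^\lambda$. By (3.2), $Q^0=\underline Q$ and $Q^1=\overline Q$.

*The equivalence.* For every $Q\in\mathcal L$,

$$
Q\in\mathfrak C\quad\Longleftrightarrow\quad T_0Q\le Q\le T_1Q. \tag{3.3}
$$

Indeed, the right side says that $|Q_h(x)-g_h^Q(c)|\le L_hd_h(x,c)$ for all $h$, $x\in\mathcal X_h$ and $c\in C_h$. Taking $x=c$ gives compatibility. Conversely, when $g_h^Q(c)=Q_h(c)$, this inequality is the Lipschitz bound on $Q_h$.

*Bounds.* If $Q$ is compatible, then (3.3) and monotonicity give

$$
\underline Q=T_0^HQ\le\dots\le T_0Q\le Q\le T_1Q\le\dots\le T_1^HQ=\overline Q. \tag{3.4}
$$

Applying $\mathsf A_h$ completes part 2 and gives the inclusion $\subseteq$ in part 3.

*Sharpness.* For $Q\in\mathcal L$, $x\in\mathcal X_h$ and $c,c'\in C_h$, closure and the triangle inequality give

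$$
g_h^Q(c)-L_hd_h(x,c)\le g_h^Q(c')+L_hd_h(x,c').
$$

Thus $T_0\le T_1$ on $\mathcal L$. Since $Q^\lambda=T_\lambda Q^\lambda$ is a weighted average of $T_0Q^\lambda$ and $T_1Q^\lambda$,

$$
T_0Q^\lambda\le Q^\lambda\le T_1Q^\lambda .
$$

By (3.3), every $Q^\lambda$ is compatible. The cases $\lambda=0,1$ are part 1.

Finally, $T_0$ and $T_1$ are continuous by (2.1), so $T_\lambda Q$ is jointly continuous in $(\lambda,Q)$, and $Q^\lambda=T_\lambda^H0$ is continuous in $\lambda$. By the intermediate value theorem, $(\mathsf A_1Q_1^\lambda)(s_1)$ takes every value from $\underline V_1(s_1)$ to $\overline V_1(s_1)$. This proves part 3. $\square$

**Remark 3.3 (Where closure enters).** Closure is used only to obtain $T_0\le T_1$, and it is equivalent to that inequality. For the converse, set $x=c$ in the first display of the sharpness step. The equivalence (3.3) and the bounds (3.4) hold without closure.

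## 4. Dual Characterization and Sharp Control

Each half of (3.4) needs only one side of the Bellman equation. This gives the no-gap characterization of the endpoints from Saravanan and Salla (2026, Theorem 4.1).

**Corollary 4.1 (One-sided relaxations are exact).** *Under Assumptions 2.1 and 3.1, for every $h\in[H]$ and $s\in\mathcal S_h$,*

$$
\begin{aligned}
\overline V_h(s)&=\max\{V_h^Q(s):Q\in\mathcal L,\ Q_t\le g_t^Q\text{ on }C_t\text{ for all }t\},\\
\underline V_h(s)&=\min\{V_h^Q(s):Q\in\mathcal L,\ Q_t\ge g_t^Q\text{ on }C_t\text{ for all }t\}.
\end{aligned}
$$

*Proof.* If $Q$ is feasible for the first program, then $Q_t(x)\le g_t^Q(c)+L_td_t(x,c)$ for all $t$, $x$ and $c\in C_t$. Hence $Q\le T_1Q\le\dots\le T_1^HQ=\overline Q$. The sequence $\overline Q$ is itself feasible by Theorem 3.2. The second program is symmetric. $\square$

For control, the policy average is replaced by a maximum over actions. Saravanan and Salla prove feasibility and the bounds in this case (their Theorem J.3). They make no interval claim, because the compatible class need not be convex (their Remark J.4). The proof in Section 3 applies regardless.

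**Corollary 4.2 (Sharp interval for the optimal value).** *Replace $(\mathsf A_hq)(s)$ by $\max_{a\in\mathcal A}q(s,a)$ throughout Sections 2 and 3, including in Assumption 3.1. Then all three parts of Theorem 3.2 hold. In particular, the identified set of the optimal value is the whole closed interval between the lower and upper control values at $s_1$.*

*Proof.* The proof of Theorem 3.2 uses only that $\mathsf A_h$ preserves bounded Borel functions and satisfies (2.1). A maximum over finitely many actions has both properties. $\square$

**Example 4.3 (A compatible path where the segment fails).** This is a two-stage variant of Proposition K.5 of Saravanan and Salla. Take $H=2$, one state per stage, $\mathcal A=\{0,1\}$, zero rewards on the support, and $L_1=L_2=1$. The behavior policy uses both actions at stage 1 and only action $0$ at stage 2. Control closure holds because $g_1^Q$ is constant and $C_2$ is a single point. The compatible sequences for control are

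$$
Q_2=(0,t),\qquad Q_1\equiv\max\{0,t\},\qquad -1\le t\le1 .
$$

The envelopes correspond to $t=-1$ and $t=1$. Their midpoint has $Q_2=(0,0)$ and $Q_1\equiv\tfrac12$, so it is not compatible. The fixed point $Q^\lambda$ corresponds to $t=2\lambda-1$, and its value runs through the identified set $[0,1]$.

## Impact Statement

This work makes an existing identification result easier to verify and extends it to optimal values. As in the original theorem, sharpness is relative to the class of compatible $Q$-sequences. Any application still has to justify the metric, the radii and the closure condition.

## A. Additional Preliminaries: Versions of Conditional Expectations

Both the original proof and ours use monotonicity of $B_h$ at every point of $C_h$. Section 2 ensures this by fixing a regular conditional distribution.

Theorem 3.2 also holds if a Borel version of $B_hv$ is chosen separately for each $v$. Under Assumption 3.1, every $g_h^Q$ is continuous on the compact set $C_h$, and hence bounded. If $Q\le Q'+\varepsilon$, the set $\{c\in C_h:g_h^Q(c)>g_h^{Q'}(c)+\varepsilon\}$ has behavior measure zero and is relatively open in the support, so it is empty. Thus $T_0$ and $T_1$ still map $\mathcal L$ into itself and satisfy (2.1), and the proof is unchanged.
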